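# The Smoothed Complexity of Parallel Primal-Dual Methods for the Minimum Cost Flow Problem under Worst-Case Timing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The serial successive shortest path method for minimum cost flow makes a polynomial expected number of augmentations when the arc costs are randomly perturbed. We ask how many processors the parallel primal-dual method of Bertsekas and Castañon can use before this guarantee is lost. The costs are independent in $[0,1]$ with densities at most $\phi$, the initial flows and prices are zero, and the timing of the processors may depend on the costs. Each of $P$ processors takes sources from a fixed list and keeps a source until it is exhausted. We show that on $n$ nodes the expected number of augmentations is at most $\mathrm{poly}(n,\phi)\,2^{O(\sqrt{P\log(n\phi)})}$. For $2500\log n\le P\le n^{1/3}$ we prove a matching lower bound of $2^{\Omega(\sqrt{P\log n})}$. It holds for uniformly distributed costs and for the synchronous method, where the timing decides only the order in which results are merged. Thus, in this model and for polynomially bounded $\phi$, the method has polynomial smoothed complexity if and only if $P=O(\log n)$.

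**Keywords:** Network programming, primal-dual, asynchronous algorithms, smoothed analysis

## 1. Introduction

Let $(\mathcal N,\mathcal A)$ be a directed graph with $n$ nodes, $m$ arcs, and no parallel arcs. Given costs $a_{ij}$, positive integer capacities $c_{ij}$, and integer supplies $s_i$, the minimum cost flow problem is

$$\text{minimize}\quad \sum_{(i,j)\in\mathcal A}a_{ij}f_{ij}$$

subject to

$$\sum_{\{j\mid(i,j)\in\mathcal A\}}f_{ij}-\sum_{\{j\mid(j,i)\in\mathcal A\}}f_{ji}=s_i,\quad\forall\, i\in\mathcal N, \tag{1}$$

$$0\le f_{ij}\le c_{ij},\quad\forall\,(i,j)\in\mathcal A. \tag{2}$$

We assume that the problem is feasible. Nodes with $s_i>0$ are *sources*, and nodes with $s_i<0$ are *sinks*. Logarithms are to base 2.

The primal-dual, or successive shortest path, method [10] repeatedly sends flow from a source to a sink along a cheapest available path. It can need exponentially many augmentations [17], but the bad examples are fragile, as can be shown by smoothed analysis [15]. In the model of Beier and Vöcking [2], the graph, capacities, and supplies are arbitrary, while the costs are independent random variables in $[0,1]$ with densities at most $\phi$. Brunsch et al. [5] proved that the expected number of augmentations is then $O(mn\phi)$; see [6] for other flow algorithms. Their version of the method joins all sources to one master source, so that every augmentation uses a globally cheapest path.

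Bertsekas and Castañon [3], extending work of Balas et al. [1] on the assignment problem, proposed a parallel method in which processors search from different sources at once, possibly with outdated information. The order in which sources are served then depends on the timing of the processors. They proved finite termination at an optimal flow under very weak conditions on this timing. It is natural to ask whether the polynomial smoothed bound is equally insensitive to timing.

In this paper we show that the answer depends on the number $P$ of processors. We let the timing be the worst possible for the realized costs, and we assume that a processor takes sources from a fixed list and keeps each one until it is exhausted. Proposition 2 bounds the expected number of augmentations by

$$\mathrm{poly}(n,\phi)\cdot 2^{O(\sqrt{P\log(n\phi)})}.$$

Proposition 3 shows that the exponent has the right order when $P\ge2500\log n$. This holds for uniform costs when $P\le n^{1/3}$, and for $\phi\le n$ when $P\le n^{1-\gamma}$ with $\gamma>0$ fixed. In the lower bound every source is searched in every round and no processor is delayed. A bad order of merging during at most $n$ initial rounds suffices, and no later choice of timing or sources can undo it. As a by-product, the serial method with a worst-case choice of source at each step has smoothed complexity $2^{n^{1/2+o(1)}}$ for $\phi\le n$. We know of no earlier smoothed bounds for the parallel method or for this form of the serial method.

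The proofs use several known ideas. Cutting the range of path costs into short intervals comes from [5], and balancing the length of a sequence of steps against the number of independent near-ties it requires is familiar from local search [9]. Lemma 3 is a version for several arcs of the isolation lemmas in [4, 11]. The lower bound uses the counting network of Disser and Skutella [8]. Its plan, to manufacture exponentially accurate costs from random sums and then run a counter, is that of Michel and Scott [13] for the 3-FLIP algorithm for Max-Cut. The contributions here are to show that each processor can supply only $O(\log(n\phi))$ bits of such accuracy, however large its supply, and to obtain that many bits through the merge order alone.

Section 2 describes the method and the facts about it that we need. Section 3 proves the upper bound. Section 4 constructs a network on which the synchronous method is slow whenever the costs satisfy two conditions. Section 5 shows that random costs are likely to satisfy them.

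## 2. The parallel primal-dual method with random costs

For a flow vector $f$ satisfying (2), the *surplus* $g_i$ is the right-hand side of (1) minus the left-hand side. A node with $g_i<0$ is a *deficit node*. Given prices $p$, the *reduced cost* of an arc is

$$r_{ij}(p)=a_{ij}+p_j-p_i.$$

The pair $(f,p)$ satisfies *complementary slackness* (CS) if $r_{ij}(p)\ge0$ whenever $f_{ij}<c_{ij}$, and $r_{ij}(p)\le0$ whenever $f_{ij}>0$. In that case $f$ has minimum cost among all flows with the same surpluses.

All paths are simple, and may traverse arcs in either direction. A path is *unblocked* if its forward arcs are not saturated and its backward arcs are not empty. Its cost is the total cost of its forward arcs minus that of its backward arcs, and its reduced cost is defined in the same way. An unblocked path from a node of positive surplus to a deficit node is *augmenting*. An *augmentation* pushes flow along such a path until an arc becomes blocked or the surplus at one end becomes zero.

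The method starts from the master pair $(f,p)=(0,0)$. The sources are listed in an order that does not depend on the costs. A free processor takes the next source from the list and repeats the following iteration of [3] until that source has zero surplus.

**Iteration of a processor holding source $i$**

Copy the master pair. Using the copy, find an augmenting path $\pi$ from $i$ of minimum reduced cost, together with the usual primal-dual price increases. Then *merge* the result, in one indivisible step. If $\pi$ is still augmenting for the master flow, augment along it, and replace each master price by the larger of its current and computed values. Otherwise discard the result.

An *execution* is any interleaving of the copy and merge steps of the $P$ processors. It is *synchronous* if it consists of rounds in which all busy processors copy the same pair and then merge in some order. We denote by $T_P$ the largest number of augmentations in any execution. This is a function of the costs.

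A discarded iteration must have been in progress during an augmentation by another processor, so an execution has at most $PT_P$ iterations. If there are at most $P$ sources, every order of serving them occurs in some execution. In particular, $T_n$ is the worst case of the serial method over all choices of sources.

With probability one the costs are *generic*, meaning that no nontrivial integer combination of them vanishes. Distinct paths from a node then have distinct costs, and the minimum cost flow with given surpluses is unique. We assume this throughout.

To keep distances finite, we add an artificial sink $\omega$ of supply $-1$. We join every node to $\omega$ by an arc of capacity 1, with an independent cost uniform in $[2n,2n+1]$. By feasibility, a node of positive surplus has an augmenting path of cost less than $n$, while every path to $\omega$ costs more than $n$. The new arcs are therefore never used. We write $\bar m=m+n$, we let $Z(f)$ be the set of deficit nodes, including $\omega$, and we define

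$$D_j(f)=\text{the minimum cost of an unblocked path from } j \text{ to } Z(f).$$

A path attaining this minimum is called *shortest*.

It is shown in [3, Lemma 2 and Proposition 2] that the prices of deficit nodes never change and that the master pair satisfies CS. Those proofs do not use integrality of the costs. The next proposition is essentially [3, Lemma 3]; we include a short proof.

**PROPOSITION 1.** *Let $f^0=0,f^1,f^2,\ldots$ be the successive flows of an execution. Then for each $t$:*

*(a) The pair $(f^t,D(f^t))$ satisfies CS, $0\le D_j(f^t)\le 2n+1$ for all $j$, and $D_j(f^t)=0$ for $j\in Z(f^t)$.*

*(b) $D(f^{t-1})\le D(f^t)$ if $t\ge1$.*

*(c) The path that takes $f^t$ to $f^{t+1}$ is shortest for $f^t$, and its arcs have zero reduced cost with respect to $D(f^t)$.*

*Proof.* Let $p=0$ if $t=0$, and $p=D(f^{t-1})$ otherwise. Assume inductively that $(f^t,p)$ satisfies CS, that $p\ge0$, and that $p$ vanishes on $Z(f^t)$. Then no unblocked cycle has negative cost, so the distances $D(f^t)$ satisfy CS with $f^t$. Summing the CS inequalities along a shortest path gives $p\le D(f^t)$. The artificial arcs and the paths without arcs give the remaining assertions of (a).

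The next path $\pi$ was computed from some $f^\tau$ with $\tau\le t$. Since deficit nodes have price zero, minimizing reduced cost from its source $i$ is the same as minimizing cost. Thus $\pi$ has cost $D_i(f^\tau)\le D_i(f^t)$. Since $\pi$ is augmenting for $f^t$, equality holds, and (c) follows. Hence $(f^{t+1},D(f^t))$ satisfies CS. As $Z(f^{t+1})\subseteq Z(f^t)$, the induction continues. □

## 3. Upper bound for the asynchronous algorithm

If many augmentations occur while $D$ hardly changes, the arcs of nearly zero reduced cost must contain many independent cycles. We will show that this is unlikely, simultaneously for all flows that any timing can produce. We begin with two deterministic lemmas.

**LEMMA 1.** *No execution augments twice along the same path.*

*Proof.* Suppose that $\pi$ is used at two different times. Zero surpluses stay zero, so the first use blocks an arc, which $\pi$ traverses from $i$ to $j$, say. At both times, $D_j$ is the cost of the part of $\pi$ that starts at $j$. By Proposition 1(b), $D_j$ is constant in between.

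Some intermediate augmentation unblocks the arc by traversing it from $j$ to $i$. The part of its path that starts at $j$ also has cost $D_j$. That part contains $i$, and the corresponding part of $\pi$ does not. This contradicts genericity. □

At any moment, let $A$ be the set of sources that have been taken from the list and still have positive surplus. Let $B$ be the set of exhausted sources. We call $(A,B)$ the *status*. Since $A\cup B$ is an initial segment of the list and $|A|\le P$, there are at most $n^{P+1}$ possible statuses.

Fix a status. Put $\hat s_j=s_j$ if $j$ is a sink or belongs to $B$, and $\hat s_j=0$ otherwise. Define the concave function

$$q(p)=\sum_j\hat s_jp_j+\sum_{(i,j)}c_{ij}\min\{0,r_{ij}(p)\}. \tag{3}$$

For $\lambda\in\mathbb R^A$, let

$$K(\lambda)=\{p\mid p_j=\lambda_j\text{ for } j\in A,\quad p_j\ge0\text{ for all sinks } j\}.$$

We denote by $\Pi(\lambda)$ the componentwise greatest maximizer of $q$ over $K(\lambda)$, when there is one. The amounts already sent from the sources in $A$ do not enter this definition. The next lemma shows that they affect $D$ only through the $|A|$ distances $D_j$, $j\in A$. Part (b) is a lattice argument of the kind developed by Topkis [16].

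**LEMMA 2.** *Let $f$ occur in an execution with status $(A,B)$. Write $D=D(f)$, and let $D_A$ be its restriction to $A$. Then:*

*(a) $D=\Pi(D_A)$.*

*(b) If $D_j-\epsilon\le\lambda_j\le D_j$ for all $j\in A$, then $\Pi(\lambda)$ exists and $D_j-\epsilon\le\Pi_j(\lambda)\le D_j$ for all nodes $j$.*

*Proof.* (a) For $p\in K(D_A)$ we have

$$q(p)\le\sum_j\hat s_jp_j+\sum_{(i,j)}r_{ij}(p)f_{ij}
=\sum_{(i,j)}a_{ij}f_{ij}+\sum_{j\in A}(g_j-s_j)D_j+\sum_{j\in Z(f)}g_jp_j.$$

The inequality is an equality exactly when $(f,p)$ satisfies CS. On the right, only the last sum depends on $p$, and it is nonpositive. By Proposition 1(a), $D$ is a maximizer. Moreover, every maximizer $p$ satisfies CS with $f$ and vanishes on $Z(f)$. Summing the CS inequalities along shortest paths gives $p\le D$.

(b) Write $\vee$ and $\wedge$ for the componentwise maximum and minimum. Each arc term of (3) is a concave function of $p_j-p_i$, so

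$$q(p\vee p')+q(p\wedge p')\ge q(p)+q(p'). \tag{4}$$

Let $p\in K(\lambda)$. Then $p\vee D\in K(D_A)$ and $p\wedge D\in K(\lambda)$. By (a) and (4),

$$q(p\wedge D)\ge q(p),\quad\text{with strict inequality unless } p\le D. \tag{5}$$

Next put $D'=D-\epsilon\mathbf 1$. Adding $\epsilon\mathbf 1$ to the argument changes $q$ by a constant, so (4) with $p'=D'$ gives

$$q(p\vee D')+q\big((p+\epsilon\mathbf 1)\wedge D\big)\ge q(p)+q(D).$$

Here $p\vee D'\in K(\lambda)$ and $(p+\epsilon\mathbf 1)\wedge D\in K(D_A)$. Hence

$$q(p\vee D')\ge q(p). \tag{6}$$

By (5) and (6), the maximum over $K(\lambda)$ is attained in the box $D'\le p\le D$, and every maximizer lies below a maximizer in the box. The maximizers in the box form a compact set, which is closed under $\vee$ by (4). It therefore has a greatest element. □

**LEMMA 3.** *Fix a status, a vector $\lambda$, a number $\delta>0$, and an integer $\rho\ge1$. The probability that $\Pi(\lambda)$ exists and at least $\rho$ arcs $e$ satisfy $0<|r_e(\Pi(\lambda))|\le\delta$ is at most $(2\bar m\phi\delta)^\rho$.*

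*Proof.* Fix a set $X$ of $\rho$ arcs and a sign for each of them. There are at most $(2\bar m)^\rho$ choices. Form $q_X$ from (3) by replacing the term of each $(i,j)\in X$ with $0$ if its sign is positive, and with $c_{ij}(p_j-p_i)$ if its sign is negative. The function $q_X$ does not involve the costs of the arcs in $X$.

Suppose that $\Pi=\Pi(\lambda)$ exists and that the reduced costs on $X$ are nonzero with the chosen signs. Then $q-q_X$ is constant near $\Pi$, so by concavity $\Pi$ maximizes $q_X$ over $K(\lambda)$. If $p$ is another maximizer of $q_X$, the points of the segment from $\Pi$ to $p$ that are close to $\Pi$ maximize $q$. Hence $p\le\Pi$.

Thus $\Pi$ is the greatest maximizer of $q_X$, which is determined by the costs outside $X$. Given those costs, the event in question confines each cost in $X$ to a specified interval of length $\delta$. This has probability at most $(\phi\delta)^\rho$. □

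Now fix $\epsilon\in(0,1]$. For a flow $f$ of an execution, define

$$H(f)=\{e\mid |r_e(D(f))|\le\epsilon\},\qquad \rho(f)=|H(f)|-\big(n+1-|Z(f)|\big).$$

The set $H(f)$ contains all shortest paths. If $Z(f)$ is contracted to one node, $H(f)$ therefore forms a connected graph, whose cycle space over the field of two elements has dimension $\rho(f)$. Let $\rho^*$ be the maximum of $\rho(f)$ over all flows of all executions.

**LEMMA 4.** *For every integer $\rho\ge1$,*

$$\Pr(\rho^*\ge\rho)\le(16n^3\bar m\phi)^P(4\bar m\phi\epsilon)^\rho.$$

*Proof.* With probability one, no nontrivial integer combination of the costs is an integer multiple of $\epsilon$. Assume this, and let $f$ have status $(A,B)$ and $\rho(f)\ge\rho$. Obtain $\lambda$ by rounding each $D_j(f)$, $j\in A$, down to a multiple of $\epsilon$. Let $\Pi=\Pi(\lambda)$.

By Lemma 2(b), every $e\in H(f)$ has $|r_e(\Pi)|\le2\epsilon$. For $j\in Z(f)$ we have $0\le\Pi_j\le D_j(f)=0$. Thus $\Pi_j$ is a multiple of $\epsilon$ for every $j\in A\cup Z(f)$.

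Consequently, the arcs with $r_e(\Pi)=0$ contain no cycle, and no path between two distinct nodes of $A\cup Z(f)$. There are at most $n+1-|Z(f)|-|A|$ such arcs. At least $\rho+|A|$ arcs must then satisfy $0<|r_e(\Pi)|\le2\epsilon$.

For a given status, $\lambda$ lies in a fixed grid of at most $(4n/\epsilon)^{|A|}$ points. By Lemma 3, that status contributes probability at most

$$(4n/\epsilon)^{|A|}(4\bar m\phi\epsilon)^{\rho+|A|}\le(16n\bar m\phi)^P(4\bar m\phi\epsilon)^\rho.$$

Summing over at most $n^{P+1}\le n^{2P}$ statuses proves the result. □

The $|A|$ extra arcs in this proof cancel the dependence of the grid size on $\epsilon$. We may therefore choose $\epsilon$ very small, and this is the origin of the square root in the following bound.

**PROPOSITION 2.** *Let the costs be independent in $[0,1]$ with densities at most $\phi$. For the method of Section 2,*

$$E[T_P]\le40\,n^3(m+n)\,\phi\;4^{L},\qquad L=\Big\lceil\sqrt{P\log\big(16n^3(m+n)\phi\big)}\,\Big\rceil.$$

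*Proof.* Take $\epsilon=2^{-L}/(4\bar m\phi)$. Divide an execution into *epochs*, the maximal runs of successive flows on which $Z(f)$ and all the numbers $\lfloor D_j(f)/\epsilon\rfloor$ are constant. By Proposition 1, the number of epochs is at most

$$1+n+n(2n+1)/\epsilon\le5n^2/\epsilon.$$

Let $f$ be the first flow of an epoch. For any flow $f'$ of the epoch, the components of $D(f')-D(f)$ lie in $[0,\epsilon]$. By Proposition 1(c), the path along which $f'$ is augmented lies in $H(f)$, and it ends in $Z(f)$.

After contraction of $Z(f)$, the arc sets of two such paths from the same source differ by an element of the cycle space. Each source thus has at most $2^{\rho(f)}$ possible paths. By Lemma 1, the epoch accounts for at most $n2^{\rho^*}$ augmentations, so

$$T_P\le5n^3\,2^{\rho^*}/\epsilon. \tag{7}$$

Lemma 4 gives $\Pr(\rho^*\ge L+j)\le2^{L^2}2^{-L(L+j)}=2^{-Lj}$. Since $L\ge2$,

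$$E\big[2^{\rho^*}\big]\le2^L+\sum_{j\ge1}2^{L+j-Lj}\le2^{L+1}.$$

Taking expectations in (7) completes the proof. □

## 4. A difficult network for the synchronous algorithm

This section is deterministic. For convenience we allow parallel arcs and costs larger than 1. In Section 5 we will subdivide arcs and divide all costs by a common factor. Neither operation changes the augmentations, so Proposition 1 remains available.

The *counter* with $b$ levels, taken from [8], consists of a directed path

$$u_b,\ldots,u_1,u_0,v_0,v_1,\ldots,v_b,$$

called the *spine*, and two *chords* $(u_i,v_{i-1})$ and $(u_{i-1},v_i)$ at each level $i=1,\ldots,b$. The arc $(u_0,v_0)$ has capacity 1. The chords of level $i$ and the arcs $(u_i,u_{i-1})$ and $(v_{i-1},v_i)$ have capacity $2^{i-1}$. We need its counting property in a form that tolerates small errors.

**LEMMA 5.** *Let $\eta>0$. Suppose that the spine arcs have cost zero and each chord of level $i$ has cost within $\eta2^{-b-2}$ of $\eta(2^i-1)$. Then $x$ units can be sent from $u_b$ to $v_b$ for $x=0,\ldots,2^b$, and the minimum cost $V(x)$ of doing so satisfies*

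$$V(x)-2V(x+1)+V(x+2)>0,\qquad x=0,\ldots,2^b-2.$$

*Proof.* We may take $\eta=1$. For chord costs exactly $2^i-1$, we show by induction on the number of levels that $V(x)=x(x-1)$. This is clear with no levels.

Consider an integer flow of value $x$ through $i$ levels, and put $c=2^{i-1}$. Each chord of level $i$ must carry at least $\max\{0,x-c\}$. The inner counter therefore carries an amount $x'$ with $0\le x'\le\min\{x,2c-x\}$, and the upper limit is attainable. The least cost for a given $x'$ is

$$x'(x'-1)+(2c-1)(x-x').$$

This decreases as $x'$ runs through $0,\ldots,c$. At $x'=\min\{x,2c-x\}$ it equals $x(x-1)$, which completes the induction.

The total capacity of the chords is less than $2^{b+1}$, so the permitted errors change each $V(x)$ by less than $1/2$. The second difference of $x(x-1)$ is 2, and the result follows. □

We now define a network $G(b,k,N)$. Put

$$U=2^b,\qquad Q=4b(k+1)N+1.$$

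Replace every chord of the counter by a *chain* with its own nodes $y_0,\ldots,y_k$. An *entry arc* joins the tail of the chord to $y_0$, and an *exit arc* joins $y_k$ to its head. Both have the capacity of the chord. For $j=1,\ldots,k$, stage $j$ of the chain consists of $N$ parallel *option arcs* $(y_{j-1},y_j)$ of capacity $U$.

Add a node $h$, two sinks $d_1$ and $d_2$, and a source $\alpha_y$ for each chain node $y$. The node $u_b$ is also a source, so there are $2b(k+1)+1$ sources. Each has supply $4NU$. The demand of $d_1$ is $QU$, and $d_2$ demands the rest. Finally, add the following *control arcs*.

| Arcs | Copies | Capacity of each | Nominal costs |
|---|---|---|---|
| $(\alpha_y,y)$ | $4N$ | $U$ | $2,4,\ldots,8N$ |
| $(\alpha_y,h)$ | $4N$ | $U$ | $2,4,\ldots,8N$ |
| $(y,h)$ | 1 | $NU$ | $0$ |
| the *gate* $(u_b,h)$ | 1 | $U$ | $1$ |
| the *drains* $(h,d_1)$ | $Q$ | $U$ | $0$ |
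| $(v_b,d_2)$ | 1 | $U$ | $10N$ |
| from each source to $d_2$ | 1 | $4NU$ | $20N$ |

The problem is feasible. Each $\alpha_y$ can send $2NU$ units to $h$, and $u_b$ can send $U$ units to $h$, which fills $d_1$. All remaining supply can go directly to $d_2$.

Suppose that one option arc has been *selected* at each stage of each chain. The *excess* of a chain is the total cost of its entry, selected, and exit arcs, minus the cost of the spine segment with the same endpoints. We call nonnegative generic costs *good* if the following two conditions hold.

(G1) Every control arc has cost within $0.1$ of its nominal cost, and the whole spine has cost at most $0.1$.

(G2) For some $\sigma\in(0,0.1]$ and some selection, every chain of level $i$ has excess within $\eta2^{-b-2}$ of $\eta(2^i-1)$, where $\eta=\sigma2^{-b-2}$.

Fix good costs and such a selection. The excesses are positive, and their sum $W$ satisfies $W<\eta2^{b+2}\le0.1$. We will steer the method to a flow in which the selected arcs are the cheapest unsaturated options.

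In a given chain, let $x_j$ be the number of options at stage $j$ that are cheaper than the selected one, and put $x_0=x_{k+1}=0$. Define

$$z_{y_j}=N+x_{j+1}-x_j,\qquad j=0,\ldots,k. \tag{8}$$

Then $1\le z_y\le2N-1$, and summing over all chain nodes gives $\sum_y2z_y=Q-1$.

The following arcs form a spanning tree on the nodes other than $d_1$: the gate, the spine, $(v_b,d_2)$, the entry arcs, the selected arcs, and the $(z_y+1)$st arc $(\alpha_y,h)$ for each $y$. Define prices $p^*$ by setting $p^*_h=0$ and giving these arcs zero reduced cost. The reduced cost of an exit arc is then the excess of its chain. We call the tree arcs and exit arcs *active*. The control arcs that are neither active nor drains are called *frozen*.

By (G1) and $W<0.1$, every chain node has price in $[0.7,1.1]$. The price of $\alpha_y$ is within $0.1$ of $2z_y+2$, and $p^*_{d_2}\ge0.7-10N$. We obtain the following bounds on reduced costs.

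- The arc $(y,h)$ has reduced cost at most $-0.6$.
- The $l$th arc $(\alpha_y,y)$ has reduced cost in $2(l-z_y-1)+[0.5,1.3]$.
- The $l$th arc $(\alpha_y,h)$ has reduced cost in $2(l-z_y-1)+[-0.2,0.2]$.
- An arc from a source to $d_2$ has reduced cost at least $6N$.

In particular,

$$|r_e(p^*)|\ge1/2\quad\text{for every frozen arc } e. \tag{9}$$

Let $f^*$ saturate the gate, the drains, and all arcs of negative reduced cost, and leave the other arcs empty. The arcs of negative reduced cost are the arcs $(y,h)$, the $x_j$ cheapest options at stage $j$, and the first $z_y$ arcs of each of the families $(\alpha_y,y)$ and $(\alpha_y,h)$. By (8), flow is conserved at the chain nodes and at $h$. Source $\alpha_y$ sends $2z_yU$ units, source $u_b$ sends $U$ units, and $d_1$ is filled. On the network without $d_1$, the pair $(f^*,p^*)$ satisfies CS.

**LEMMA 6.** *Suppose that the costs are good and each source has its own processor. There are merge orders for the first $Q$ synchronous rounds that produce the flow $f^*$.*

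*Proof.* Let $\alpha_y$ merge first in exactly $2z_y$ of the first $Q-1$ rounds, and let $u_b$ merge first in round $Q$. We claim that at the start of each round $t\le Q$:

(i) all flows are multiples of $U$, and exactly $t-1$ drains are saturated;

(ii) all arcs incident to a spine node or to $d_2$ are empty;

(iii) each source has sent $U$ units for each round in which it merged first, and nothing else.

Assume this for round $t$. Every source has an empty arc to $h$, so its distance $D$ is at most $8N+0.2$. The same bound holds at a chain node $y$. Indeed, either $(y,h)$ is unsaturated, or $y$ receives flow along a directed path from a source, in which case CS bounds $D_y$ by the distance of that source.

Consider an unblocked path from a source to $d_2$, and let $w$ be the last source or chain node on it. After $w$ it visits only spine nodes and $d_2$. By (ii), this part uses only forward arcs, so it costs at least $10N-0.1>D_w$. The path is therefore not shortest. Hence all paths computed in round $t$ end at $d_1$, and all use the cheapest empty drain.

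Let $t<Q$, and let $\alpha_y$ merge first. By (ii), its path could reach the spine only through an exit arc, and from there it could not reach $d_1$. So all residual capacities on the path are multiples of $U$, as are the surpluses at its ends. The augmentation carries exactly $U$ units and saturates the drain. All other results of the round are discarded. This proves the claim for round $t+1$.

At the start of round $Q$, consider the network without $d_1$. There the current flow has the same surpluses as $f^*$ with the gate emptied. Both flows satisfy CS with some prices, so by uniqueness they coincide. The gate has zero reduced cost under $p^*$, and is therefore the cheapest unblocked path from $u_b$ to $h$. The augmentation from $u_b$ saturates the gate and the last drain, and the other results are again discarded. The resulting flow is $f^*$. □

**LEMMA 7.** *Suppose that the costs are good and an execution has reached $f^*$. However it continues, it makes at least $2^b$ further augmentations before terminating.*

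*Proof.* The only unfilled sink of $G(b,k,N)$ is $d_2$, and its demand is at least $U=2^b$. We show by induction that each of the next $U$ augmentations uses only active arcs and carries one unit.

Suppose that $x<U$ such augmentations have produced the flow $f$. In each chain, the entry, selected, and exit arcs carry a common amount. Thus $f$ induces a flow of value $x$ in the counter. Measure reduced costs with respect to $p^*$. Since $f=f^*$ outside the active arcs, the only negative terms in the reduced cost of an unblocked path to $d_2$ come from exit arcs traversed backward. No such path contains a drain.

Every source has an augmenting path of active arcs. Indeed, the active arc $(\alpha_y,h)$ and the arc $(v_b,d_2)$ carry at most $x$ units, the gate carries at least $U-x$ units and can be traversed backward, and the counter flow is not maximum. This path has reduced cost at most $W$. By (9), an augmenting path containing a frozen arc has reduced cost at least $1/2-W>W$.

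By Proposition 1(c), the next path $\pi$ therefore contains no frozen arc. It must cross any chain that it meets from end to end. The selected arcs are unblocked in any direction in which the entry arc is unblocked. They have zero reduced cost, whereas another unblocked option would contribute a positive term. Hence $\pi$ uses only active arcs.

Suppose that $\pi$ could carry two units. The flows obtained by pushing 0, 1, and 2 units along it all satisfy CS with $D(f)$. They induce minimum cost counter flows of values $x$, $x+1$, and $x+2$, because a cheaper counter flow could be substituted on the active arcs without changing any surplus. The costs of these three counter flows are in arithmetic progression. In terms of reduced costs the counter satisfies the hypothesis of Lemma 5, so this is impossible. By integrality, $\pi$ carries one unit. □

## 5. Lower bound for random costs

It remains to show that random costs can be good. For (G2) we need a variant of Lueker's theorem on random subset sums [12] in which each stage gains $\Omega(\log N)$ bits of accuracy. As in [7, 12], the proof follows the measure of the set of numbers that can be approximated. Put $\beta=1/250$.

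**LEMMA 8.** *Let $X_{jl}$, for $j=1,\ldots,k$ and $l=1,\ldots,N$, be independent random variables with densities at least $\beta$ on $[-3,3]$. Let $N\ge64\beta^{-4}$ and $|\zeta|\le k$. With probability at least $1-ke^{-\beta N/16}$, there are indices $l_1,\ldots,l_k$ such that*

$$\Big|\sum_{j=1}^kX_{jl_j}-\zeta\Big|\le N^{-(k-1)/2}.$$

*Proof.* Let $\delta=N^{-(k-1)/2}$ and $Y_{jl}=X_{jl}-\zeta/k$. Define

$$S_0=[-\delta,\delta],\qquad S_j=[-1,1]\cap\bigcup_{l=1}^N(S_{j-1}+Y_{jl}).$$

It suffices to have $0\in S_k$. Write $|S|$ for Lebesgue measure. Since $Y_{jl}$ has density at least $\beta$ on $[-2,2]$,

$$\Pr\big(\xi\in S_{j-1}+Y_{jl}\mid S_{j-1}\big)\ge\beta|S_{j-1}|,\quad\forall\,\xi\in[-1,1]. \tag{10}$$

Given $S_{j-1}$, add its $N$ translates one at a time. While the covered part of $[-1,1]$ has measure less than 1, the next translate adds expected measure at least $\beta|S_{j-1}|$, by (10). It never adds more than $|S_{j-1}|$. It therefore adds at least $\beta|S_{j-1}|/2$ with probability at least $\beta/2$.

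Call a step successful if this happens or if the covered measure is already at least 1. The number of successes dominates a binomial variable with parameters $N$ and $\beta/2$. By the Chernoff bound, it is at least $\beta N/4$, except with probability $e^{-\beta N/16}$. In that case

$$|S_j|\ge\min\{1,\beta^2N|S_{j-1}|/8\}\ge\min\{1,\sqrt N\,|S_{j-1}|\}.$$

If this holds for $j=1,\ldots,k-1$, then $|S_{k-1}|\ge1$. By (10), the conditional probability that $0\notin S_k$ is then at most $(1-\beta)^N\le e^{-\beta N/16}$. □

**PROPOSITION 3.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all $P\ge2500\log n$. In each of the cases below, there is a problem with at most $n$ nodes, $n$ arcs, and $P$ sources, and with independent costs in $[0,1]$, that has this property. With probability at least $1/2$, some choice of merge orders in at most $n$ initial synchronous rounds forces every continuation to make at least $F$ augmentations.*

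*(a) $P\le n^{1/3}$, all costs are uniform in $[0,1]$, and $F=2^{c\sqrt{P\log n}}$.*

*(b) $P\le n/\log^2n$, the densities are at most $n$, and $F=2^{c\sqrt{P\log(n/P)}}$.*

*Proof.* In each case we will choose $N\le n$ with $N/\log n\to\infty$. Set

$$b=\Big\lfloor\tfrac15\sqrt{P\log N}\Big\rfloor,\qquad k=\Big\lceil\frac{4b+8}{\log N}\Big\rceil+1.$$

Since $P\ge2500\log N$, we have $40\le k\le b\le P/250$ for large $n$. The network $G(b,k,N)$ has $O(PN)$ arcs, and its number of sources is

$$2b(k+1)+1\le\frac{8b^2}{\log N}+23b\le P.$$

We will subdivide its arcs so that no parallel arcs remain. The cost of an arc of $G(b,k,N)$ is then the sum of the costs of its pieces. In a suitable unit, each option arc will have cost $\mu+\sigma X$, where $\sigma\le0.1$ and $X$ has density at least $\beta$ on $[-3,3]$.

For a chain, let $\theta$ be the cost of its spine segment minus the costs of its entry and exit arcs. Let $\mathcal E$ be the event that (G1) holds and

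$$|\theta-k\mu|\le(k-1)\sigma\quad\text{for every chain.} \tag{11}$$

This event does not involve the option arcs. Condition on values of the other costs for which it holds. For each chain, of level $i$ say, apply Lemma 8 with

$$\zeta=\frac{\theta-k\mu+\eta(2^i-1)}{\sigma},\qquad\eta=\sigma2^{-b-2}.$$

We have $|\zeta|\le k$. The resulting error in the excess is at most $\sigma N^{-(k-1)/2}\le\sigma2^{-2b-4}=\eta2^{-b-2}$, as (G2) requires. The costs are therefore good with probability at least

$$\Pr(\mathcal E)-2bke^{-\beta N/16}=\Pr(\mathcal E)-o(1).$$

For good costs, Lemmas 6 and 7 force $2^b$ augmentations after $Q$ rounds, and $Q$ is at most the number of arcs. It remains to specify the subdivisions, bound their size, and estimate $\Pr(\mathcal E)$.

(a) Take $N=\lfloor n^{1/20}\rfloor$ and $M=20kb^2+N^2$. Replace each option arc by a path of $b^2$ arcs, the arc $(u_0,v_0)$ by a path of $kb^2$ arcs, and each control arc of nominal cost $\nu$ by a path of $2\nu M+2$ arcs. The total number of arcs is

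$$O(PN^2M)=O\big(P^{5/2}N^2\sqrt{\log n}+PN^4\big)=o(n).$$

Give all arcs independent uniform costs, and measure costs in units of $M$. Then $\mu=b^2/(2M)$ and $\sigma=b/(\sqrt{12}\,M)$. The density of a standardized sum of independent uniform variables converges uniformly to the standard normal density [14, Ch. VII]. The latter exceeds $0.0044$ on $[-3,3]$, so the condition on $X$ holds for large $n$.

The spine costs at most $(kb^2+2b)/M\le0.1$. A control arc has at most $42NM$ pieces, and its mean cost is $\nu+1/M$. By Hoeffding's inequality, it deviates from its mean by more than $1/20$ with probability at most $2e^{-M/(8400N)}\le2e^{-N/8400}$. Thus (G1) holds with probability $1-o(1)$.

The cost of $(u_0,v_0)$ has mean $k\mu$ and variance $k\sigma^2$. By Chebyshev's inequality, it is within $k\sigma/2$ of its mean with probability at least $1-4/k\ge0.9$. This arc belongs to the spine segment of every chain. The other arcs contribute to $\theta$ at most $(2b+2)/M\le14\sigma\le(k/2-1)\sigma$ in absolute value. Hence $\Pr(\mathcal E)\ge0.9-o(1)$. Finally, $b=\Omega(\sqrt{P\log n})$.

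(b) Take $N=\lfloor\kappa n/P\rfloor$ for a small constant $\kappa>0$. Divide each option arc and each control arc into two pieces. If $\kappa$ is small enough, there are at most $n$ nodes and $n$ arcs.

Put $\sigma=1/(100k)$ and $\mu=4\sigma$. Let both pieces of an option arc be uniform in $[0,4\sigma]$, so that $X$ has density at least $1/16$ on $[-3,3]$. Give every other arc a constant cost plus a uniform term in $[0,1/(1000b)]$. The constant is the nominal cost on one piece of each control arc, $k\mu=0.04$ on $(u_0,v_0)$, and zero elsewhere. Then (G1) always holds, and so does (11), because $|\theta-k\mu|\le0.003\le(k-1)\sigma$.

Dividing all costs by $21N$ puts them in $[0,1]$. Their densities become at most $21000Nb\le84\kappa n$, which is at most $n$ for small $\kappa$. Since $n/P\to\infty$, we have $b=\Omega(\sqrt{P\log(n/P)})$. □

We can now combine the two bounds. Let $S(n,P,\phi)$ be the supremum of $E[T_P]$ over all problems with at most $n$ nodes whose costs are independent in $[0,1]$ with densities at most $\phi$.

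**PROPOSITION 4.** *For the method of Section 2:*

*(a) If $1\le\phi(n)\le n^{O(1)}$, then $S(n,P(n),\phi(n))$ is polynomially bounded if and only if $P(n)=O(\log n)$.*

*(b) For fixed $\gamma>0$ and $2500\log n\le P\le n^{1-\gamma}$, we have $S(n,P,n)=2^{\Theta(\sqrt{P\log n})}$. If also $P\le n^{1/3}$, the same is true of $S(n,P,1)$.*

*(c) $S(n,n,n)=2^{n^{1/2+o(1)}}$.*

*Proof.* All the upper bounds follow from Proposition 2. Proposition 3 gives the lower bounds in (b) directly. Its examples remain valid with more processors, since the additional processors receive no source. If $P(n)/\log n$ is unbounded, Proposition 3(a) with $\min\{P(n),\lfloor n^{1/3}\rfloor\}$ processors therefore shows that $S$ is not polynomially bounded. Proposition 3(b) with $\lfloor n/\log^2n\rfloor$ processors gives the lower bound in (c). □

We close with three limitations of these results. First, the polynomial factor in Proposition 2 is larger than the bound of [5] for a master source. Second, if unfinished sources are returned to a common queue, even one processor can interleave all of them, and Proposition 2 must be applied with $P$ equal to the number of sources. Third, the merge orders in Proposition 3 depend on the realized costs. We do not know whether a merge order fixed in advance, or chosen at random, has polynomial smoothed complexity for every number of processors.
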